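\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Approximation of discontinuous functions in $L^p(\mu)$\\
with deep ReLU networks: the exceptional shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voigtlaender and Petersen showed that quantized ReLU networks of fixed depth approximate smooth functions in $L^p(\mu)$, for any finite Borel measure $\mu$, at the rate known for the Lebesgue measure. We study how far this extends to functions that jump along a $C^\beta$ graph in $\R^d$, where $d\ge2$ and $\beta\ge1$. For every $\mu$, the Lebesgue bound of $O(\eps^{-p(d-1)/\beta})$ weights remains valid for almost every shift of the graph. However, the shifts that require a larger exponent can form a set of full Hausdorff dimension. Our main result is that curvature prevents this. If the graph has nonzero Gaussian curvature and $\beta>\max\{2,(d+1)/2\}$, then for every $\mu$ the exceptional shifts have dimension at most $d-\min\{1,(d-1)/\beta\}$. We construct a convex graph and an absolutely continuous measure for which this dimension is attained.
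\end{abstract}

\section{Introduction}

Classification is among the most successful uses of deep neural networks. The function that a classifier has to represent jumps along the decision boundary, and the error is measured with respect to the distribution $\mu$ of the data, about which little is usually known. We study the expressive power of networks with the ReLU activation $\varrho(x)=\max\{0,x\}$ in this setting. Given a discontinuous function $f$, we ask how many weights a network of bounded depth needs in order to approximate $f$ to accuracy $\eps$ in $L^p(\mu)$.

For smooth functions, Voigtlaender and Petersen \cite{VP} proved that the bound for the Lebesgue measure holds for every finite $\mu$. Their argument shifts a dyadic grid: for almost every shift, $\mu$ has little mass near the faces of the cells. They mention the Lebesgue bounds of \cite{PV} for discontinuous functions, but do not generalize them. Indeed, those bounds fail for general $\mu$, which may concentrate at the jump. This suggests shifting the jump instead of the grid, and asking how large the set of bad shifts can be.

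For a jump along a $C^\beta$ graph with $\beta\ge1$, the bad shifts form a Lebesgue null set, and this set can have full Hausdorff dimension $d$. For graphs of nonzero curvature and $\beta>\max\{2,(d+1)/2\}$, we show that its largest possible dimension is exactly
\[
 d-\min\Big\{1,\frac{d-1}{\beta}\Big\}.
\]
Here a shift is called bad if quantized networks of bounded depth do not attain the Lebesgue \emph{exponent}; logarithmic factors are ignored. The upper bound does not follow from the margin conditions used in earlier work, since these can fail on a set of shifts of full dimension.

\paragraph*{Structure of the paper}
Section~\ref{sec:results} recalls the known approximation results and states our upper bounds, the main one being Theorem~\ref{thm:curved}. Section~\ref{sec:opt} states the matching examples and lists what remains open. The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}.

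\section{Approximation results using ReLU networks}
\label{sec:results}

Throughout, $d\ge2$, $p\in(0,\infty)$ and $Q=[-\frac12,\frac12]^d$. We write points of $\R^d$ as $x=(x',x_d)$, and $\dim$ denotes Hausdorff dimension. A function is of class $C^\beta$ if its derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$. We use the network model of \cite{VP}.

\begin{definition}
A \emph{network} $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ computes the composition of the affine maps $x\mapsto A_\ell x+b_\ell$, with $\varrho$ applied coordinatewise between consecutive maps. We denote this function by $\Phi$ as well. The \emph{depth} is $L$, the \emph{weights} are the entries of the $A_\ell$ and $b_\ell$, and $W(\Phi)$ is the number of nonzero weights. The network is \emph{$(s,\eps)$-quantized} if its weights lie in $[-\eps^{-s},\eps^{-s}]\cap2^{-s\lceil\log_2(1/\eps)\rceil}\Z$.

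Let $f:Q\to\R$ be a bounded Borel function and $\mu$ a finite Borel measure on $Q$. The \emph{size exponent} $\gamma(f,\mu)\in[0,\infty]$ is the infimum of all $\gamma>0$ for which there are $C,L,s\in\N$ with the following property. For every $\eps\in(0,\frac12)$, some $(s,\eps)$-quantized network $\Phi$ of depth at most $L$ satisfies
\[
 \|f-\Phi\|_{L^p(\mu)}\le C\eps\qquad\text{and}\qquad W(\Phi)\le C\eps^{-\gamma}.
\]
\end{definition}

\subsection{Existing results}

For smooth functions, the measure causes no loss.

\begin{theorem}[{\cite[Theorem II.3]{VP}}]\label{thm:VP}
If $\beta>0$ and $F\in C^\beta(Q)$, then $\gamma(F,\mu)\le d/\beta$ for every finite Borel measure $\mu$ on $Q$.
\end{theorem}

Optimal bounds at fixed depth are now known even in the uniform norm; see \cite{Nagler} and the references there. For discontinuous functions uniform approximation is impossible, and the measure matters.

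The basic discontinuous functions in \cite{PV} are the \emph{horizon functions}. Fix $\beta\ge1$ and $g\in C^\beta([-2,2]^{d-1})$. For a shift $a\in Q$ and a point $x\in Q$, put
\[
 \Delta_a(x)=x_d-a_d-g(x'-a'),\qquad f_a(x)=\Ind_{\{\Delta_a(x)>0\}},\qquad \kappa=\frac{d-1}{\beta}.
\]
Petersen and Voigtlaender \cite{PV} proved that $\gamma(f_a,\lambda)\le p\kappa$ for the Lebesgue measure $\lambda$, and that no smaller exponent is valid for all $g$.

The extensions to other measures that we know of restrict the mass near the jump. They assume a bounded density \cite{LCL}, tube compatibility \cite{CPV}, or a margin condition \cite{KOK,GP}. In our notation, each of these assumptions provides an estimate
\begin{equation}\label{eq:margin}
 \mu\{x\in Q:|\Delta_a(x)|\le\delta\}\le C\delta^\alpha\qquad\text{for all }\delta>0.
\end{equation}
Combined with a uniform approximation of $g$, this gives $\gamma(f_a,\mu)\le p\kappa/\alpha$.

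\subsection{Arbitrary measures and shifted jumps}

We assume nothing about $\mu$. For $\theta\in(0,1]$, we consider the \emph{exceptional set}
\[
 E_\theta=E_\theta(g,\mu)=\{a\in Q:\gamma(f_a,\mu)>p\kappa/\theta\}.
\]
Thus $E_1$ consists of the shifts for which the Lebesgue exponent is not attained. The first result is elementary and is the counterpart of Theorem~\ref{thm:VP} for horizon functions.

\begin{theorem}\label{thm:general}
Let $\beta\ge1$, let $g\in C^\beta([-2,2]^{d-1})$, and let $\mu$ be a finite Borel measure on $Q$.
\begin{enumerate}
\item[(i)] For Lebesgue-almost every $a\in Q$ there are $C,s\in\N$ such that, for every $\eps\in(0,\frac12)$, some $(s,\eps)$-quantized network $\Phi$ of depth at most $L(d,\beta)$ satisfies $\|f_a-\Phi\|_{L^p(\mu)}\le C\eps$ and $W(\Phi)\le C\eps^{-p\kappa}$.
\item[(ii)] For every $\theta\in(0,1]$, we have $\dim E_\theta\le d-1+\theta$.
\end{enumerate}
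\end{theorem}

For $\beta>2$, we call $g$ \emph{curved} if $\det\nabla^2g\ne0$ on $[-1,1]^{d-1}$. This is our main theorem.

\begin{theorem}\label{thm:curved}
Let $\beta>\max\{2,\frac{d+1}2\}$, and let $g\in C^\beta([-2,2]^{d-1})$ be curved. For every finite Borel measure $\mu$ on $Q$ and every $\theta\in(0,1]$,
\[
 \dim E_\theta\le d-1+\max\{0,\theta-\kappa\}.
\]
In particular, $\dim E_1\le d-\min\{1,\kappa\}$.
\end{theorem}

The idea is as follows. A network that locates the jump to within $\delta$ is allowed about $\delta^{-\kappa}$ weights. It can therefore afford to refine its approximation at about $\delta^{-\kappa}$ further places. A shift is bad only if the graph passes close to more than this number of separated concentrations of mass. Curvature limits the number of translates that can do so.

The proof follows the pattern of Falconer's Fourier-analytic bound for exceptional projections \cite{Fal82}; see also \cite{Mattila}. Its incidence estimate is a version of the high--low method of Guth, Solomon and Wang \cite{GSW}, and the refinement of the mesh is in the spirit of Birman and Solomjak \cite{BS}. We are not aware of earlier exceptional-set estimates for network approximation.

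\paragraph*{Further results}
By localization, the theorem extends to piecewise smooth functions.

\begin{corollary}\label{cor:domain}
Let $\beta>\max\{2,\frac{d+1}2\}$. Let $\Omega\subset\R^d$ be a bounded open set which near each boundary point is, after permuting and reflecting coordinates, the region above a $C^\beta$ graph of nonzero Gaussian curvature. Let $F\in C^{d/(p\kappa)}(Q)$, and let $\mu$ be a finite Borel measure on $Q$. Then $\gamma(F\,\Ind_{\Omega+a},\mu)\le p\kappa$ for all $a\in\R^d$ outside a set of dimension at most $d-\min\{1,\kappa\}$.
\end{corollary}

\section{Optimality of the approximation results}
\label{sec:opt}

Both bounds for $\dim E_1$ are attained, even by measures with a density.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\beta\ge1$ there are $g\in C^\beta([-2,2]^{d-1})$ and a finite, absolutely continuous measure $\mu$ on $Q$ such that $\dim E_\theta=d-1+\theta$ for all $\theta\in(0,1]$.
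\item[(ii)] For every $\beta>2$ there are a convex, curved $g\in C^\beta([-2,2]^{d-1})$ and a finite, absolutely continuous measure $\mu$ on $Q$ such that
\[
 \dim E_\theta\ge\max\{d-1,\;d\theta-\kappa\}\qquad\text{for all }\theta\in(0,1].
\]
\end{enumerate}
\end{theorem}

The lower bounds $d-1+\theta$ and $d\theta-\kappa$ do not use quantization: their proof applies to networks of bounded depth with arbitrary real weights. The lower bound $d-1$ in (ii) uses that the weights grow at most polynomially in $1/\eps$.

To deduce $\gamma(f_a,\mu)\le p\kappa$ from \eqref{eq:margin}, one would need that estimate for every $\alpha<1$. The next statement applies to curved graphs too, so this approach cannot give Theorem~\ref{thm:curved}.

\begin{proposition}\label{prop:margin}
Let $\beta\ge1$ and $g\in C^\beta([-2,2]^{d-1})$ with $g(0)=0$. There is a finite Borel measure $\mu$ on $Q$ such that the set of $a\in Q$ for which \eqref{eq:margin} fails for some $\alpha<1$ has dimension $d$.
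\end{proposition}

We collect what is settled and what is not.
\begin{itemize}
\item For general $C^\beta$ graphs with $\beta\ge1$, the largest value of $\dim E_\theta$ is $d-1+\theta$.
\item For curved graphs with $\beta>\max\{2,\frac{d+1}2\}$, the largest value of $\dim E_1$ is $d-\min\{1,\kappa\}$. If $\theta\le\kappa$, the largest value of $\dim E_\theta$ is $d-1$.
\item For curved graphs and $\kappa<\theta<1$, our bounds do not match. For $d=2$, the Furstenberg set theorem of Ren and Wang \cite{RW} suggests that the lower bound is the true value. We do not prove this.
\item For $d\ge4$ and $2<\beta\le\frac{d+1}2$, we do not know whether curvature reduces the exceptional set.
\end{itemize}

\section{Proofs of the upper bounds}
\label{sec:upper}

Implied constants may depend on fixed data such as $d,\beta,p,g,\theta$ and the measure $\nu$ below. They do not depend on $a$, on $x$ or on the scales. Let $Q'=[-\frac12,\frac12]^{d-1}$. The \emph{dyadic cubes of level $j$} are the $2^{j(d-1)}$ closed cubes of side $2^{-j}$ that tile $Q'$.

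We use two known facts. The first is that weights can be rounded \cite[Lemma 3.7]{BGKP}. Suppose that a network has bounded depth, and that the number and the size of its weights are at most $\eps^{-O(1)}$. Then it is within $\eps$, uniformly on $Q$, of an $(s,\eps)$-quantized network with $s=O(1)$, the same depth and no more nonzero weights. The second fact concerns polynomials.

\begin{lemma}[{\cite[Lemma A.5]{PV}, \cite[Lemma IV.3]{VP}}]\label{lem:poly}
Let $\beta',B>0$. There are $c,s$, and $L=L(d,\beta')$, with the following property. Consider $m$ polynomials of degree less than $\beta'$, each with coefficients bounded by $B$ when expanded around some point of $Q'$. For every $\tau\in(0,\frac12)$, they are approximated to within $\tau$ on $Q'$ by the $m$ outputs of a network of depth at most $L$ with at most $c(m+\tau^{-(d-1)/\beta'})$ nonzero weights, all bounded by $\tau^{-s}$.
\end{lemma}

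Our networks approximate $f_a$ from below. This allows us to combine cubes of different sizes without creating errors at their faces.

\begin{lemma}\label{lem:network}
There is $C_1\ge1$ such that the following holds with $\delta_j=C_12^{-j\beta}$. Let $\omega>0$ be fixed, let $a\in Q$ and $J\in\N$, and let $\mathcal I$ be a nonempty family of dyadic cubes of levels at most $J$. There is a network $\Psi$ whose depth is bounded in terms of $d,\beta,\omega$, whose weights are bounded by $2^{O(J)}$, and which satisfies:
\begin{enumerate}
\item[(a)] $W(\Psi)\lesssim|\mathcal I|+2^{\omega J}$;
\item[(b)] $0\le\Psi\le f_a$ on $Q$;
\item[(c)] $\Psi(x)=1$ if $x\in Q$, $\Delta_a(x)>\delta_j$, and $x'$ lies in a cube of $\mathcal I$ of level $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I\in\mathcal I$ have level $j$ and center $y_I$. Let $P_I$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $y\mapsto a_d+g(y-a')$ at $y_I$. Its coefficients are $O(1)$. Since $\beta\ge1$, its error at $y\in Q'$ is
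\[
 \lesssim|y-y_I|^\beta\lesssim2^{-j\beta}+\dist(y,I),
\]
where we use the $\ell^1$ distance. Apply Lemma~\ref{lem:poly} with $\tau=2^{-J\beta}/4$ and $\beta'=\beta\max\{1,(d-1)/\omega\}$. We obtain a network with $O(|\mathcal I|+2^{\omega J})$ weights whose outputs $\widetilde P_I$ satisfy
\[
 |a_d+g(y-a')-\widetilde P_I(y)|\le e_I(y):=C_0\big(2^{-j\beta}+\dist(y,I)\big)\qquad(y\in Q'),
\]
with $C_0$ independent of $\omega$. Define
\[
 U_I(x)=\varrho\big(x_d-\widetilde P_I(x')-e_I(x')\big),\qquad
 \Psi=\min\Big\{1,\;2^{J\beta}\sum_{I\in\mathcal I}U_I\Big\}.
\]
Each $e_I$ is a constant plus a combination of $2(d-1)$ ReLUs, so $\Psi$ is a network of the stated complexity. On $Q$ we have
\[
 \varrho\big(\Delta_a(x)-2e_I(x')\big)\le U_I(x)\le\varrho\big(\Delta_a(x)\big).
\]
The second inequality gives (b). With $C_1=2C_0+1$, the first gives $U_I(x)\ge2^{-j\beta}\ge2^{-J\beta}$ in the situation of (c).
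\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Fix $a'$, and consider the image of $\mu$ under $x\mapsto x_d-g(x'-a')$. Its Hardy--Littlewood maximal function is finite at almost every $a_d\in\R$. By Fubini's theorem, almost every $a\in Q$ therefore satisfies \eqref{eq:margin} with $\alpha=1$ and some constant $C_a$. Let $J$ be minimal with $2^{-J\beta}\le\eps^p$. Apply Lemma~\ref{lem:network} with $\omega=d-1$ to the family of all cubes of level $J$. Then $W(\Psi)\lesssim\eps^{-p\kappa}$ and $\|f_a-\Psi\|_{L^p(\mu)}^p\le C_a\delta_J\lesssim C_a\eps^p$. It remains to round the weights.
\end{proof}

For the dimension bounds, we draw the shift from a singular distribution. Call a Borel probability measure $\nu$ on $Q$ \emph{$t$-Frostman} if $\nu(B(x,r))\lesssim r^t$ for all balls. We always assume $d-1<t\le d$. For $x\in Q$, put
\[
 M_\delta(x)=\nu\{a\in Q:|\Delta_a(x)|\le\delta\}.
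\]
Since $g$ is Lipschitz, this set of shifts is covered by $O(\delta^{1-d})$ balls of radius $\delta$ when $\delta\le1$. Hence
\begin{equation}\label{eq:tube}
 M_\delta(x)\lesssim\delta^{t-d+1}.
\end{equation}

Curvature enters through the classical stationary phase estimate. We include the argument because $g$ has limited smoothness.

\begin{lemma}\label{lem:decay}
Under the hypotheses of Theorem~\ref{thm:curved}, choose a nonnegative $\chi\in C_c^\infty((-2,2)^{d-1})$ that equals $1$ on $[-1,1]^{d-1}$ and is supported where $\det\nabla^2g\neq0$. Let $\sigma$ be the image of $\chi(y)\,dy$ under $y\mapsto(y,g(y))$. Then
\[
 |\widehat\sigma(\xi)|\lesssim(1+|\xi|)^{-(d-1)/2}.
\]
\end{lemma}

\begin{proof}
Suppose first that a phase $\phi$ and an amplitude $b$ are bounded in $C^\beta$, that $b$ is supported in a ball of bounded radius, and that $|\nabla\phi|\gtrsim1$ on its support. Then
\begin{equation}\label{eq:nonstat}
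 \Big|\int e^{-iR\phi}\,b\,dy\Big|\lesssim R^{1-\beta}\qquad(R\ge1).
\end{equation}
Indeed, after a partition of unity we can use $\phi$ as a coordinate. The integral is then a value of the Fourier transform of a compactly supported function that is bounded in $C^{\beta-1}$.

By another partition of unity, we may assume that $\chi$ is supported in a small open ball $B$ such that $|\nabla g(y)-\nabla g(z)|\gtrsim|y-z|$ on the concentric ball $3B\subset(-2,2)^{d-1}$. Write $\xi=Re$ with $|e|=1$ and $R\ge1$, and put $\phi(y)=e'\cdot y+e_dg(y)$. If $|e_d|$ is small, then $|\nabla\phi|\gtrsim1$ on $B$. The same holds if $-e'/e_d$ lies outside the open set $\nabla g(2B)$. In both cases \eqref{eq:nonstat} suffices, because $\beta-1>\frac{d-1}2$.

Otherwise $\nabla\phi(y_0)=0$ for some $y_0\in2B$, and $|\nabla\phi(y)|\gtrsim|y-y_0|$ on $B$. Decompose smoothly into the region $|y-y_0|\lesssim R^{-1/2}$ and dyadic annuli $|y-y_0|\approx r$ with $R^{-1/2}\le r\lesssim1$. The first region contributes $O(R^{-(d-1)/2})$. On an annulus, the rescaled phase $z\mapsto r^{-2}(\phi(y_0+rz)-\phi(y_0))$ is bounded in $C^\beta$, since $\beta>2$, and its gradient is $\gtrsim1$. By \eqref{eq:nonstat}, the annulus contributes $O(r^{d-1}(Rr^2)^{1-\beta})$. These terms sum to $O(R^{-(d-1)/2})$, since $2(\beta-1)>d-1$.
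\end{proof}

The next estimate is the core of the proof. Call a point heavy if the random graph is likely to pass close to it. We show that a typical graph comes close to heavy points above only a few dyadic cubes.

\begin{proposition}\label{prop:incidence}
Assume the hypotheses of Theorem~\ref{thm:curved}, and let $\nu$ be $t$-Frostman. Let $\eta\in(0,\frac12)$, let $j$ satisfy $\delta:=\delta_j\le\eta$, and put
\[
 H_j=\{x\in Q:M_{\delta}(x)>\eta\}.
\]
Let $\mathcal I_j(a)$ be the family of dyadic cubes of level $j+1$ that contain $x'$ for some $x\in H_j$ with $|\Delta_a(x)|\le\delta$. Then $|\mathcal I_j(a)|\le N_j(a)$ for a Borel function $N_j$ with
\[
 \int N_j\,d\nu\lesssim\log^{d+2}(1/\delta)\,\Big(\frac{\delta^{t-d+1}}{\eta}+\eta^{-\kappa}\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: frequency decomposition.}
Choose Schwartz functions $\psi,\varphi$ on $\R^d$ as follows. The transform $\widehat\psi$ equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The function $\varphi$ is strictly positive, and $\widehat\varphi$ is supported in the unit ball. For $k\ge0$, write $\psi_k=2^{kd}\psi(2^k\cdot)$ and $\varphi_k=2^{kd}\varphi(2^k\cdot)$, and put $\psi_{-1}=0$. Define
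\[
 v_k=\sigma*\nu*(\psi_k-\psi_{k-1}),\qquad
 G_k(x)=\frac{2^{kd}}{(1+2^k|x|)^{d+1}},\qquad
 V_k=(|v_k|^2*G_k)^{1/2}.
\]
The function $\nu*(\psi_k-\psi_{k-1})$ has $L^1$ norm $O(1)$. By the Frostman condition, its supremum norm is $O(2^{k(d-t)})$. Its squared $L^2$ norm is thus $O(2^{k(d-t)})$ as well. Using $d-t<1$, Lemma~\ref{lem:decay} and Plancherel's theorem, we obtain
\begin{equation}\label{eq:norms}
 \|V_k\|_\infty\lesssim2^k,\qquad \|v_k\|_2^2\lesssim2^{-k(d-1)}2^{k(d-t)}.
\end{equation}
If $S\subset\R^d$ is $2^{-k}$-separated, then $\sum_{z\in S}G_k(z-\cdot)\lesssim2^{kd}$. Therefore
\begin{equation}\label{eq:sampling}
 2^{-k}\sum_{z\in S}V_k(z)^2\lesssim2^{k(d-1)}\|v_k\|_2^2\lesssim2^{k(d-t)}.
\end{equation}

Let $A=3+\operatorname{Lip}(g)$. We claim that
\begin{equation}\label{eq:dominate}
 M_{A2^{-l}}(x)\lesssim2^{-l}\sum_{k=0}^lV_k(x)\qquad(x\in Q,\ l\ge0).
\end{equation}
If $|\Delta_a(x)|\le A2^{-l}$, then a ball of radius $O(2^{-l})$ around $x-a$ has $\sigma$-measure $\gtrsim2^{-l(d-1)}$. Hence $(\sigma*\varphi_l)(x-a)\gtrsim2^l$. Since $\sigma*\varphi_l\ge0$, integration in $a$ gives
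\[
 M_{A2^{-l}}(x)\lesssim2^{-l}(\sigma*\nu*\varphi_l)(x)=2^{-l}\sum_{k=0}^l(v_k*\psi_{k+1}*\varphi_l)(x).
\]
The equality follows from the supports of the Fourier transforms. For $k\le l$ we have $|\psi_{k+1}*\varphi_l|\lesssim G_k$, so \eqref{eq:dominate} follows from the Cauchy--Schwarz inequality.

\emph{Step 2: a dominant scale for each heavy point.}
Choose $K$ with $2^{-K}\le\delta<2^{1-K}$, and put $\Lambda=\eta/\delta\ge1$. For $0\le k\le K$, let $H^k$ be the set of $x\in H_j$ with $V_k(x)=\max_{l\le K}V_l(x)$. These sets cover $H_j$. For $x\in H^k$, estimate \eqref{eq:dominate} with $l=K$ gives $V_k(x)\gtrsim\Lambda/K$. Using \eqref{eq:dominate} again with $l=k$, we get
\[
 M_{A2^{-k}}(x)\lesssim K2^{-k}V_k(x)\lesssim K^2\Lambda^{-1}2^{-k}V_k(x)^2.
\]
Let $S_k$ be a maximal $2^{-k}$-separated subset of $H^k$. By \eqref{eq:sampling},
\begin{equation}\label{eq:count}
 \sum_{z\in S_k}M_{A2^{-k}}(z)\lesssim K^2\Lambda^{-1}2^{k(d-t)}.
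\end{equation}
By \eqref{eq:norms}, the set $S_k$ is empty unless $2^k\gtrsim\Lambda/K$.

\emph{Step 3: counting cubes.}
Let $x\in H^k$ satisfy $|\Delta_a(x)|\le\delta$. There is $z\in S_k$ with $|x-z|\le2^{-k}$, and then $|\Delta_a(z)|\le A2^{-k}$. The ball $B(z',2^{-k})$ meets $O(1+2^{(j-k)(d-1)})$ cubes of level $j+1$. We may therefore take for $N_j(a)$ a constant multiple of
\[
 \sum_{k=0}^K\big(1+2^{(j-k)(d-1)}\big)\,\big|\{z\in S_k:|\Delta_a(z)|\le A2^{-k}\}\big|.
\]
Now use \eqref{eq:count}, together with $2^{j(d-1)}\lesssim\delta^{-\kappa}$ and $1<t\le d$:
\begin{align*}
 \int N_j\,d\nu
 &\lesssim K^2\Lambda^{-1}\sum_{k:\,S_k\neq\emptyset}\big(2^{k(d-t)}+\delta^{-\kappa}2^{-k(t-1)}\big)\\
 &\lesssim K^{d+2}\big(\Lambda^{-1}\delta^{t-d}+\Lambda^{-t}\delta^{-\kappa}\big).
\end{align*}
The first term in the last bracket equals $\delta^{t-d+1}/\eta$. The second equals $\Lambda^{\kappa-t}\eta^{-\kappa}$, which is at most $\eta^{-\kappa}$ because $\kappa\le d-1<t$.
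\end{proof}

We now refine the mesh near the heavy points. The resulting networks depend on the law $\nu$ of the shift, but not on $\mu$. Each point of $Q$ is misclassified only with small probability.

\begin{proposition}\label{prop:random}
Let $\theta\in(0,1]$, and let $\nu$ be $t$-Frostman. Assume either that $t\ge d-1+\theta$, or that the hypotheses of Theorem~\ref{thm:curved} hold and $t\ge d-1+\theta-\kappa$. For every $\eta\in(0,\frac12)$ there are networks $(\Psi_a)_{a\in Q}$ of depth $O(1)$, with weights bounded by $\eta^{-O(1)}$, and Borel functions $\overline W$ and $\rho$ on $Q$, such that
\begin{enumerate}
\item[(a)] $W(\Psi_a)\le\overline W(a)$ and $\int\overline W\,d\nu\lesssim\eta^{-\kappa/\theta}\log^{d+3}(1/\eta)$;
\item[(b)] $|f_a(x)-\Psi_a(x)|\le\Ind_{\{|\Delta_a(x)|\le\rho(x)\}}$ and $M_{\rho(x)}(x)\lesssim\eta$ for all $a,x\in Q$.
\end{enumerate}
\end{proposition}

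\begin{proof}
Let $j_0$ be minimal with $\delta_{j_0}\le\eta^{1/\theta}$. There are $O(\eta^{-\kappa/\theta})$ cubes of level $j_0$. If $t\ge d-1+\theta$, apply Lemma~\ref{lem:network} to these cubes with $\omega=d-1$, and put $\rho=\delta_{j_0}$. The claim then follows from \eqref{eq:tube}.

In the other case, \eqref{eq:tube} provides $J$ with $j_0\le J\lesssim\log(1/\eta)$ and $H_J=\emptyset$. Fix $\omega>0$, independent of $\eta$, such that $2^{\omega J}\le\eta^{-\kappa}$. Let $\Psi_a$ be given by Lemma~\ref{lem:network} for the family
\[
 \mathcal I(a)=\{\text{cubes of level }j_0\}\cup\bigcup_{j_0\le j<J}\mathcal I_j(a).
\]
For $j\ge j_0$, the assumption on $t$ yields
\[
 \delta_j^{t-d+1}/\eta\le\eta^{(t-d+1-\theta)/\theta}\le\eta^{-\kappa/\theta}.
\]
Summing Proposition~\ref{prop:incidence} over $j_0\le j<J$ proves (a).

For $x\in Q$, let $j(x)$ be the least $j\ge j_0$ with $x\notin H_j$, and put $\rho(x)=\delta_{j(x)}$. Then $M_{\rho(x)}(x)\le\eta$. Since $0\le\Psi_a\le f_a$, it remains to show that $\Psi_a(x)=1$ whenever $\Delta_a(x)>\rho(x)$.

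Let $j\in[j_0,j(x)]$ be minimal with $\Delta_a(x)>\delta_j$. If $j>j_0$, then $x\in H_{j-1}$ and $0<\Delta_a(x)\le\delta_{j-1}$. So every cube of level $j$ containing $x'$ belongs to $\mathcal I(a)$. This is also true if $j=j_0$. Lemma~\ref{lem:network}(c) gives $\Psi_a(x)=1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general}(ii) and~\ref{thm:curved}]
The set $E_\theta$ is Borel. Indeed, in the definition of $\gamma(f_a,\mu)$ it suffices to consider rational $\gamma$ and $\eps=2^{-i}$. There are only countably many quantized networks $\Phi$, and each map $a\mapsto\|f_a-\Phi\|_{L^p(\mu)}$ is Borel.

Suppose that $\dim E_\theta$ exceeds the asserted bound, and choose $t$ strictly between the two numbers. By Frostman's lemma \cite{Mattila}, there is a $t$-Frostman measure $\nu$ with $\nu(E_\theta)=1$. Apply Proposition~\ref{prop:random} with $\eta=2^{-i}$, $i\ge2$, and mark the resulting objects with the index $i$. Put
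\[
 e_i(a)=\mu\{x\in Q:|\Delta_a(x)|\le\rho_i(x)\}.
\]
By Fubini's theorem, $\int e_i\,d\nu\lesssim2^{-i}\mu(Q)$. Consequently, the series
\[
 \sum_{i\ge2}i^{-2}\Big(2^ie_i(a)+i^{-d-3}2^{-i\kappa/\theta}\,\overline W_i(a)\Big)
\]
has finite $\nu$-integral. For $\nu$-almost every $a$, we thus find $C_a$ such that, for all $i$,
\[
 \|f_a-\Psi_{a,i}\|_{L^p(\mu)}^p\le C_ai^22^{-i},\qquad W(\Psi_{a,i})\le C_ai^{d+5}2^{i\kappa/\theta}.
\]
Given $\eps$, take the least $i\ge2$ with $i^22^{-i}\le\eps^p$ and round the weights. The resulting network has error $O(\eps)$ and $O(\eps^{-p\kappa/\theta}\log^{O(1)}(1/\eps))$ weights, with constants depending on $a$ and $\mu$. Hence $a\notin E_\theta$ for $\nu$-almost every $a$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:domain}]
It suffices to treat all $a$ in a small neighborhood of a given point. Cover $Q$ by finitely many small cubes $R_i$ such that, for all these $a$, the restriction $u_i$ of $\Ind_{\Omega+a}$ to the doubled cube $2R_i$ has one of two forms. Either it is constant, or a similarity from $2R_i$ onto $Q$ turns it into a shift of a fixed curved horizon function. In the second case, that shift is the image of $a$ under a similarity. Apply Theorem~\ref{thm:curved} to the image of $\mu|_{2R_i}$. Outside a set of shifts of dimension at most $d-\min\{1,\kappa\}$, every $u_i$ then has size exponent at most $p\kappa$. By Theorem~\ref{thm:VP}, so does $F$.

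Let $T_i:\R^d\to[0,1]$ be a fixed network that equals $1$ on $R_i$ and $0$ outside $2R_i$. Extend $u_i$ arbitrarily, and let $B=\|F\|_\infty$. On $Q$ we have
\[
 F\,\Ind_{\Omega+a}=\varrho\big(F+B(u-1)\big)-\varrho\big(-F+B(u-1)\big),\qquad
 u:=\min\Big\{1,\sum_i\varrho\big(\min\{T_i,u_i\}\big)\Big\}.
\]
This expression is a fixed network applied to $x$, $F$ and the $u_i$. It is Lipschitz in $F$ and the $u_i$, and it does not depend on the values of $u_i$ outside $2R_i$. Substituting the approximating networks and rounding completes the proof.
\end{proof}

\section{Proofs of the lower bounds}
\label{sec:lower}

We place the mass on a grid that is met in many points by many translates of a paraboloid. Such grids go back to Valtr, and they were used for Falconer's distance problem in \cite{IS}. We then add bumps with random signs to the paraboloid, so that each of these points carries an independent label. The dimension of the set of shifts is computed with the following standard fact.

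\begin{lemma}\label{lem:cantor}
Let $0<\tau<1$. Let $q_i\to\infty$ satisfy $\log q_{i+1}/\log q_i\to\infty$, and let $r_i=q_i^{-1/\tau+o(1)}$. In any interval, the points $x$ with $\dist(x,q_i^{-1}\Z)\le r_i$ for all large $i$ form a set of dimension at least $\tau$.
\end{lemma}

\begin{proof}
For large $i$, an interval of length $2r_{i-1}$ contains at least $r_{i-1}q_i$ intervals of length $2r_i$ centered in $q_i^{-1}\Z$. They are separated by gaps of length at least $1/(2q_i)$. By \cite[Example 4.6]{FalBook}, the resulting Cantor set has dimension at least
\[
 \liminf_{i\to\infty}\frac{\log(r_{i-2}q_{i-1})}{\log(2/r_{i-1})}=\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We treat both parts together, with $c=0$ for (i) and $c=1$ for (ii).

\emph{Step 1: the graph and the measure.}
Let $(\theta_k)_{k\ge1}$ be a sequence of rationals in $(0,1)$ in which each such rational occurs infinitely often. Let $(n_k)$ be integers with $n_{k+1}\ge n_k^k$, each $n_k$ being sufficiently large in terms of $k$. In particular, $2^k=n_k^{o(1)}$. With a small constant $c_0\in(0,1)$, put
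\[
 m_k=\lceil n_k^{\theta_k\beta}\rceil,\qquad h_k=c_02^{-k}n_k^{-\beta},\qquad r=\frac1{20d},\qquad
 R_k=[2^{-k}r,2^{1-k}r]^{d-1}.
\]
When $k$ is fixed, we drop it from $n_k,m_k,h_k$. Let $Z_k$ be the set of $z\in\frac2n\Z^{d-1}$ with $z+[-\frac1n,\frac1n]^{d-1}\subset R_k$. Then $|Z_k|=n^{d-1-o(1)}$.

Fix a smooth function $\zeta$ supported in $(-1,1)^{d-1}$ and equal to $1$ on $[-\frac34,\frac34]^{d-1}$. For signs $\xi_{k,z}\in\{\pm1\}$ to be chosen below, define
\[
 g(y)=c|y|^2+\sum_{k\ge1}h_k\sum_{z\in Z_k}\xi_{k,z}\,\zeta\big(n_k(y-z)\big).
\]
All the bumps have disjoint supports, and the $k$-th term has $C^\beta$ norm $O(c_02^{-k})$. Thus $g\in C^\beta$ and $g(0)=0$. If $c=1$ and $\beta>2$, a small choice of $c_0$ makes $\nabla^2g$ positive definite.

Let
\[
 X_k=\Big\{\big(y,\;c|y|^2+\tfrac jm\big):y\in\tfrac1n\Z^{d-1},\ j\in\Z\Big\}\cap[-\tfrac14,\tfrac14]^d,
\]
so that $|X_k|\le n^{d-1}m$. Let $\mu_k$ be the law of $x+w$, where $x$ is uniform on $X_k$ and $w$ is independent and uniform on $[-\frac h4,\frac h4]^d$. Let $\mu_0$ have the density $|x|^{-d}\log^{-2}(1/|x|)$ on $\{|x|<\frac12\}$. The measure
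\[
 \mu=\mu_0+\sum_{k\ge1}2^{-k}\mu_k
\]
is finite, absolutely continuous and carried by $Q$.

\emph{Step 2: shifts that meet many grid points.}
We describe a shift $a$ by the coordinates $(a',b)$, where $b=a_d+c|a'|^2$. This change of coordinates is bi-Lipschitz on bounded sets. The shifted graph without its bumps is
\begin{equation}\label{eq:paraboloid}
 x_d=c|x'|^2-2c\,a'\cdot x'+b.
\end{equation}
Let $A_k\subset Q$ consist of the shifts with $(a',b)\in[0,r]^d$ such that
\[
 \dist\big(b,\tfrac1m\Z\big)\le\tfrac h4
 \quad\text{and, if }c=1,\quad
 \dist\big(a_i,\tfrac nm\Z\big)\le\tfrac h4\ \text{ for }1\le i\le d-1.
\]
Fix $a\in A_k$. Let $b^*\in\frac1m\Z$, $a^*\in\frac nm\Z^{d-1}$ and $\bar a\in\frac1n\Z^{d-1}$ be nearest points to $b$, $a'$ and $a'$, respectively. For $z\in Z_k$, put
\[
 y_z=z+\bar a,\qquad x_z=\big(y_z,\;c|y_z|^2-2c\,a^*\cdot y_z+b^*\big).
\]
We have $a^*\cdot y_z\in\frac1m\Z$ and $\|y_z\|_\infty\le3r$. It follows that the $x_z$ are distinct points of $X_k$. Their vertical distance from the surface \eqref{eq:paraboloid} is at most $\frac h4+2\cdot\frac h4\cdot3dr<\frac h3$.

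Let $w\in[-\frac h4,\frac h4]^d$. The vertical distance of $x_z+w$ from \eqref{eq:paraboloid} is still less than $h$. Moreover, $n\|y_z+w'-a'-z\|_\infty\le\frac12+\frac{nh}4\le\frac34$. So at the horizontal position of $x_z+w$, the shifted graph of $g$ differs from \eqref{eq:paraboloid} by exactly $\xi_{k,z}h$. Hence
\begin{equation}\label{eq:labels}
 f_a(x_z+w)=1\quad\Longleftrightarrow\quad\xi_{k,z}=-1.
\end{equation}
The tuple $(x_z)_{z\in Z_k}$ is determined by $b^*,a^*,\bar a$. As $a$ ranges over $A_k$, only $n^{O(1)}$ tuples occur, and they do not depend on the signs.

\emph{Step 3: the choice of signs.}
Put $W_k=\lfloor|Z_k|/\log^3n\rfloor$. Let $\mathcal N_k$ be the set of networks with arbitrary real weights, depth at most $k$, and at most $W_k$ nonzero weights. If $\Phi\in\mathcal N_k$ and $w\in\R^d$, then $\Phi(\cdot+w)$ is a network with at most $2W_k$ nonzero weights. After deleting unused neurons, it fits into one of $\exp(O(kW_k\log n))$ architectures with $O(W_k)$ parameters.

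A ReLU architecture with $P$ parameters and $L$ layers has VC dimension $O(PL\log P)$ \cite{BHLM}. By the Sauer--Shelah lemma, the number of labelings
\[
 \big(\Ind_{\{\Phi(x_z+w)>1/2\}}\big)_{z\in Z_k},\qquad\Phi\in\mathcal N_k,\ w\in\R^d,\ a\in A_k,
\]
is therefore at most $n^{O(1)}\exp(O(kW_k\log^2n))$. For $n_k$ large, this is at most $e^{|Z_k|/10}$.

Choose the signs independently and uniformly. By Hoeffding's inequality, a given labeling agrees with $(\Ind_{\{\xi_{k,z}=-1\}})_z$ in more than $\frac34|Z_k|$ places with probability at most $e^{-|Z_k|/8}$. We can thus fix the signs so that each of the above labelings is wrong in at least $\frac14|Z_k|$ places. Using \eqref{eq:labels} and averaging over $w$, we obtain, for all $a\in A_k$ and $\Phi\in\mathcal N_k$,
\begin{equation}\label{eq:hard}
 \|f_a-\Phi\|_{L^p(\mu)}^p\ge2^{-k}\,2^{-p}\,\frac{|Z_k|}{4|X_k|}\ge n_k^{-\theta_k\beta-o(1)}.
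\end{equation}

\emph{Step 4: the dimension.}
Fix a rational $\vartheta\in(0,\theta)$. Let $D_\vartheta$ be the set of shifts that belong to $A_k$ for all large $k$ with $\theta_k=\vartheta$. We claim that $D_\vartheta\subset E_\theta$.

Let $a\in D_\vartheta$, and suppose that some $\gamma<p\kappa/\vartheta$ is admissible in the definition of $\gamma(f_a,\mu)$. Choose $\vartheta'>\vartheta$ with $\gamma\vartheta'<p\kappa$, and take $\eps=n_k^{-\vartheta'\beta/p}$. The corresponding network has $O(n_k^{\gamma\vartheta'\beta/p})$ weights, and $\gamma\vartheta'\beta/p<d-1$. For large $k$ it therefore belongs to $\mathcal N_k$. The $p$-th power of its error is $O(n_k^{-\vartheta'\beta})$, which contradicts \eqref{eq:hard} along the indices with $\theta_k=\vartheta$. Hence $\gamma(f_a,\mu)\ge p\kappa/\vartheta>p\kappa/\theta$, as claimed.

In the coordinates $(a',b)$, the set $D_\vartheta$ is a product of $d$ subsets of $[0,r]$. By Lemma~\ref{lem:cantor} with $q=m_k$, the last factor has dimension at least $\vartheta$. If $c=0$, the other factors are intervals. If $c=1$ and $\vartheta>1/\beta$, the lemma with $q=m_k/n_k$ shows that each of them has dimension at least $\vartheta-1/\beta$. The dimension of a product is at least the sum of the dimensions \cite[Chapter 7]{FalBook}. Letting $\vartheta\uparrow\theta$, we get
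\[
 \dim E_\theta\ge d-1+\theta\quad(c=0),\qquad
 \dim E_\theta\ge d\theta-\kappa\quad(c=1,\ \theta>1/\beta).
\]
Together with Theorem~\ref{thm:general}(ii), this proves (i). For $\theta\le1/\beta$ we have $d\theta-\kappa\le d-1$. To prove (ii), it thus remains to show that $\dim E_\theta\ge d-1$.

\emph{Step 5: graphs through the origin.}
The shifts $a=-(y,g(y))$ with small $|y|$ form a subset of $Q$ of dimension $d-1$. For such a shift, $f_a=1$ on the cone $\{x_d>\operatorname{Lip}(g)|x'|\}$, and $f_a=0$ on the opposite cone. The part of either cone inside $B(0,\rho)$ has $\mu_0$-measure $\gtrsim1/\log(1/\rho)$.

An $(s,\eps)$-quantized network of bounded depth with $O(\eps^{-\gamma})$ weights has Lipschitz constant at most $\eps^{-A}$, for some fixed $A$ and all small $\eps$. On $B(0,\eps^A/8)$, it stays within $\frac18$ of its value at the origin. It therefore differs from $f_a$ by at least $\frac38$ on one of the two cones inside this ball. The $p$-th power of its error is $\gtrsim1/\log(1/\eps)$. Thus $\gamma(f_a,\mu)=\infty$, and $a\in E_\theta$ for every $\theta$.
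\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Take $\theta_k,m_k,h_k$ as above. For each $k$, let $\mu$ place the mass $2^{-k}/m_k$ at each point $(0,j/m_k)\in Q$ with $j\in\Z$. Near $a=0$, use the bi-Lipschitz coordinates $(a',b)$ with $b=a_d+g(-a')$. Then $\Delta_a(0,j/m_k)=j/m_k-b$.

Fix a rational $\vartheta\in(0,1)$. Suppose that $\dist(b,m_k^{-1}\Z)\le h_k$ for all large $k$ with $\theta_k=\vartheta$. Along these $k$,
\[
 \mu\{|\Delta_a|\le h_k\}\ge2^{-k}/m_k=h_k^{\vartheta+o(1)}.
\]
So \eqref{eq:margin} fails for every $\alpha\in(\vartheta,1)$. By Lemma~\ref{lem:cantor}, these shifts form a set of dimension at least $d-1+\vartheta$. Letting $\vartheta\uparrow1$ finishes the proof.
\end{proof}

\end{document}
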